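\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}

\title{Learn-As-you-GO (LAGO) Trials with an Unknown Link Function:\\ How Many Stages and Centers Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learn-As-you-GO (LAGO) trials with continuous outcomes yield root-$n$ estimators from fixed numbers of stages and centers, provided that the link function is known. This article determines how far that conclusion extends to an unknown increasing link, with slope bounded away from zero and infinity and known H\"older smoothness $s>1$. We consider $n$ patients, $K$ stages and $J$ interchangeable centers per stage, with exact adherence and i.i.d.\ errors of finite variance and finite Fisher information. For fixed $J$, no fixed number of stages identifies the optimal intervention package consistently. Root-$n$ accuracy takes exactly $\log\log n/\log\lambda+O(1)$ stages, for an explicit $\lambda=\lambda(J,s)$. When $s=2$, $\lambda$ is the golden ratio if $J=1$, and is $2$ otherwise. The ratios of the component effects are easier to learn. For every fixed $K$ and every $J$ above a constant, we find their minimax rate jointly in $n$ and $J$, up to a constant factor. When $s=2$, a one-stage trial needs order $n^{1/5}$ centers to estimate them at the root-$n$ rate, while a two-stage trial needs only a bounded number. If the centers instead have distinct values of a characteristic with an unknown effect, even the ratios cannot be estimated consistently with fixed $J$ and $K$. The lower bounds cover all randomized adaptation rules and all estimators.
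\end{abstract}

\section{Introduction}

A trial of a multi-component intervention can enroll thousands of patients and still try only a few packages, because a package is delivered to a whole center. Conclusions about all other packages come from a model. In a Learn-As-you-GO (LAGO) trial, the model is refitted between stages and the package is revised, with the aim of reaching an outcome goal at the lowest cost. \citet{nevo} developed the design for logistic regression. \citet{bing} extended it to continuous outcomes with a general, twice continuously differentiable link. With the numbers of stages and centers held fixed, their Theorems 1 and 2 give consistency and asymptotic normality at the root-$n$ rate. They list the choice of these two numbers as a topic for future research.

In that theory, and in the later work of \citet{bing25}, the link must be specified correctly in advance. For a continuous outcome there is seldom a strong reason to prefer one link to another. It is therefore natural to ask whether the results can be improved by leaving the link unspecified.

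Existing results suggest different answers. With a continuously distributed regressor, the coefficients of a single-index model can be estimated at the root-$n$ rate \citep{ichimura}. With discrete regressors they are generally not identified \citep{bierens}. Two stages suffice for root-$n$ estimation of a target dose when the first stage may use a different dose for each patient \citep{tang}. Work on ridge functions \citep{cohen}, active regression \citep{inli} and batched single-index bandits \citep{arya} counts queries or batches. None of these results gives the rate when patients, distinct packages and stages are limited separately, as they are in a LAGO trial.

The closest precedents for our first result are in numerical analysis. The convergence orders of root finding by interpolation are classical, for sequential evaluations \citep{traub} and for parallel ones \citep{miranker}. Limits on the order of deterministic iterations were proved by \citet{rissanen}, \citet{winograd} and \citet{brent}, and average-case bounds of order $\log\log(1/\text{error})$ by \citet{novak}. Our constant $\lambda$ is an order of this classical kind, and our search for the goal is a noisy version of inverse interpolation. We show that it is the exact limit for all randomized trials, for every batch size and every smoothness $s>1$.

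This article proves three results under the assumptions of Section~\ref{setting}.
1) With $J$ fixed, the minimax loss for the optimal package has order $\max\{n^{-1/2},\exp(-\Theta(\lambda^K))\}$.
2) With $K$ fixed and $J$ above a constant, the minimax error for the ratios of the component effects has order $n^{-1/2}+(\nu\rho^K)^{1/2}+\rho^K$, where $\nu=(J/n)^{1/2}$ and $\rho=\nu^{1-1/s}/J^2$. This establishes a polynomial advantage of LAGO over one-stage designs with few packages.
3) When the centers have distinct values of a characteristic with an unknown effect, fixed $J$ and $K$ do not give consistency for the ratios either.

Section~\ref{setting} defines the model and the class of trials. Section~\ref{designs} constructs the designs. Section~\ref{minimax} states the minimax results and outlines their proofs, and Section~\ref{covariates} treats center characteristics. Section~\ref{example} specializes to twice differentiable links, and Section~\ref{discussion} discusses limitations. Complete proofs are in the Appendix.

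\section{Setting, notation, and assumptions}\label{setting}

A package is a vector $\bx\in[0,1]^p$ of rescaled doses, with $p\ge2$. Patient $i$ in center $j$ receives that center's package $\bx_j$ and has outcome $Y_{ij}$.

\begin{assu}\label{a1}
$Y_{ij}=\mu(\bx_j)+\epsilon_{ij}$, where
\begin{equation}\label{model}
g(\mu(\bx))=x_1+b_2x_2+\dots+b_px_p ,
\end{equation}
and both the link $g$ and $\bb=(b_2,\dots,b_p)\in[0,1]^{p-1}$ are unknown.
\end{assu}

This is the model of \citet{bing} without center characteristics. An unknown link absorbs the intercept and the scale, so $b_l$ is the ratio $\beta_{1l}/\beta_{11}$ in their notation. We call the right side of (\ref{model}) the \emph{index}. Fix $s>1$ and $L\ge2$, and write $r=\lceil s\rceil$ and $\alpha=s-r+1\in(0,1]$.

\begin{assu}\label{a2}
The link $g:\mathbb R\to\mathbb R$ satisfies $1/L\le g'\le L$, $|g^{(i)}|\le L$ for $2\le i\le r-1$, and $|g^{(r-1)}(u)-g^{(r-1)}(v)|\le L|u-v|^{\alpha}$ for all $u,v$.
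\end{assu}

\begin{assu}\label{a3}
The errors are i.i.d.\ with mean zero and finite variance. Their density $f$ is continuously differentiable, and $I_f=\int (f')^2/f<\infty$.
\end{assu}

The density $\cos^2(\pi u/2)$ on $[-1,1]$ qualifies. The lower bounds therefore apply to bounded outcomes whose errors do not depend on the package, as \citet{bing} require. The upper bounds use only the zero mean, the independence and a bound on the variance.

\begin{assu}\label{a4}
The known cost function $\Cost(\bx)$ has continuous, positive partial derivatives on $[0,1]^p$. The outcome goal $\theta$ satisfies $1/4\le g(\theta)\le 3/4+\sum_l b_l$.
\end{assu}

Thus the empty package misses the goal and the full package exceeds it. Linear costs are allowed, as is the nonconvex cubic cost that \citet{bing} use for the BetterBirth study. Let $\bx^{opt}$ minimize $\Cost(\bx)$ subject to $\mu(\bx)\ge\theta$. We judge a recommendation by its shortfall plus its excess cost,
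\[
\mathrm{Loss}(\bx)=\{\theta-\mu(\bx)\}_+ +\{\Cost(\bx)-\Cost(\bx^{opt})\}_+ ,
\]
so $\bx^{opt}$ need not be unique. Subtracting $\theta$ from the outcomes, we take $\theta=0$ from now on.

An \emph{$(n,J,K)$-trial} has $K$ stages with $J$ centers each. The stage sizes are fixed in advance and total at most $n$. The packages in a stage, and the allocation of its patients to centers, are arbitrary measurable functions of the earlier outcomes and of an independent random seed. Centers may be empty. Let $R^{opt}(n,J,K)$ be the infimum of those $\delta$ for which some trial and final recommendation $\hat\bx$ satisfy
\[
P_{\bb,g}\{\mathrm{Loss}(\hat\bx)\le\delta\}\ge0.95
\quad\text{for all $(\bb,g)$ allowed by Assumptions \ref{a1}--\ref{a4}.}
\]
Define $R^{rel}(n,J,K)$ in the same way for an estimator $\hat\bb$, with $\max_l|\hat b_l-b_l|$ as the loss. The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on $s,L,p,f$ and the cost function, unless stated otherwise.

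\begin{remark}\label{scope}
Centers that share a package can be merged, so $J$ may be read as the number of distinct packages per stage. A control arm can be moved into one extra initial stage. A departure from the recommendation that is a fixed function of the recommendation only produces another adaptation rule, so the lower bounds also cover that form of nonadherence. The recommendations are not required to converge.
\end{remark}

\section{Estimating $\bb$ and the optimal intervention package}\label{designs}

\subsection{The relative effects}\label{vernier}

For $J\le n$, put
\begin{equation}\label{nurho}
\nu=(J/n)^{1/2},\qquad \rho=\nu^{1-1/s}/J^2,\qquad a=\nu^{1/s}/4 .
\end{equation}
Here $\nu$ is the order of the standard error of a center mean. At spacing $a$, the error from interpolating the link has the same order. We describe one stage with at most $n$ patients, for $p=2$ and $b=b_2$. Suppose that earlier stages gave $\bar b\in[0,1]$ with $|\bar b-b|\le\delta\le1$, and that $r+7\le J\le n^{1/(2s+1)}$. Set
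\[
N=\Big\lfloor\frac{J}{r+7}\Big\rfloor,\quad
h=\min\Big\{\frac18,\frac{N^2a}{\delta}\Big\},\quad
m=\min\Big\{N,\Big\lfloor\frac{N^2a}{h\delta}\Big\rfloor\Big\},\quad
\Lambda=\frac{Na}{m},
\]
and write $G(u)=g^{-1}(1/2+u)$. The design slides a coarse scale against a fine one, as a vernier does. All random choices below are independent.

\emph{Calibration centers.} For each $l=0,\dots,m-1$, draw $U_l$ uniformly from $[0,1)$. Use the packages $(1/2+u,0)$ at the nodes
\[
u=l\Lambda+(i-U_l)a,\qquad i=0,\dots,\lceil2\Lambda/a\rceil+r .
\]
For $u\in[l\Lambda,(l+2)\Lambda]$, take the last of these nodes not exceeding $u$ and the next $r$ nodes. Let $\hat G_l(u)$ be the value at $u$ of the polynomial of degree at most $r$ that interpolates their sample means.

\emph{Probe centers.} For $-N\le i<2N$, draw $V_i$ uniformly from $[i\Lambda,(i+1)\Lambda)$ and use the package $(1/2+V_i-\bar bh,\,h)$. Its sample mean $\bar Y_i$ estimates $G(V_i+D)$, where $D=(b-\bar b)h$.

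For a candidate shift $d\in[-N\Lambda,N\Lambda]$, put $i(d)=\lceil-d/\Lambda\rceil$ and
\[
\Psi(d)=\frac1m\sum_{l=0}^{m-1}\big\{\hat G_l(V_{i(d)+l}+d)-\bar Y_{i(d)+l}\big\}.
\]
Apart from estimation error, $\Psi(d)$ has the sign of $d-D$. With $\mathrm{Leb}$ denoting Lebesgue measure, we take
\[
\hat D=-N\Lambda+\mathrm{Leb}\{d\in[-N\Lambda,N\Lambda]:\Psi(d)<0\},
\]
and let $\hat b$ be $\bar b+\hat D/h$ clipped to $[0,1]$. The random placement makes interpolation errors average out, an idea taken from stratified Monte Carlo quadrature \citep{haber}.

\subsection{The optimal package}\label{search}

Let $\alpha_1=\dots=\alpha_{r-1}=1$ and $\alpha_r=\alpha$, so that $\sum_i\alpha_i=s$. Define $\lambda=\lambda(J,s)$ as the unique root in $(1,\infty)$ of
\begin{equation}\label{lambda}
\sum_{i=1}^r\alpha_i\,\lambda^{-\lceil i/J\rceil}=1 .
\end{equation}
Then $\lambda=s$ if $J\ge s$, and $\lambda<J+1$ however smooth the link is.

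The package $(u,\dots,u)$ has mean $g_\circ^{-1}(u)$, where $g_\circ=g/(1+\sum_lb_l)$. It meets the goal exactly at $u^*=g_\circ(0)$, which lies in $[1/(4p),1-1/(4p)]$. Fix a small target accuracy $\delta$. Let $H=8p^2L^2$ and $\delta_k=c_0\exp(-A\lambda^k)$. Appendix~\ref{up1} chooses $c_0$, $A$ and a number of search stages $K'\ge r$ so that $\delta_{K'+1}=\delta$.

Start with a preliminary estimate $\hat u_1=\dots=\hat u_r$ of accuracy $\delta_r$. In search stage $k\le K'$, center $j\le J$ gives every component the dose $\hat u_k+H^j\delta_k$. After each stage $k\ge r$, take the $r$ most recent centers. Interpolate their doses as a function of their sample means by a polynomial $Q$ of degree less than $r$, and set $\hat u_{k+1}=Q(0)$. Doses and estimates are clipped to $[0,1]$, and we set $\hat u_{k+1}=\hat u_k$ if two sample means coincide.

Finally, estimate $\bb$ to accuracy $\delta$ as in Section~\ref{vernier}, and let $\hat\bx$ minimize the cost subject to
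\begin{equation}\label{plugin}
x_1+\sum_l\hat b_lx_l\ \ge\ \hat u_{K'+1}\Big(1+\sum_l\hat b_l\Big)-3p\delta .
\end{equation}

\section{Minimax properties}\label{minimax}

\begin{thm}[Optimal package]\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, for each $J\ge1$ there are constants $c$ and $C$, depending also on $J$, such that for all $n\ge1$ and $K\ge1$,
\[
c\max\{n^{-1/2},e^{-C\lambda^K}\}\ \le\ R^{opt}(n,J,K)\ \le\ C\max\{n^{-1/2},e^{-c\lambda^K}\}.
\]
Consequently, for each sufficiently large constant $C_0$, the smallest $K$ with $R^{opt}(n,J,K)\le C_0n^{-1/2}$ is
\[
\frac{\log\log n}{\log\lambda}+O(1)\qquad\text{as } n\to\infty .
\]
For fixed $J$ and $K$, no sequence of trials has $\mathrm{Loss}(\hat\bx)\to0$ in probability at every $(\bb,g)$.
\end{thm}

The lower bound uses the fact that (\ref{model}) is linear in the link. Suppose that the trial were told each center mean after fine rounding. The links compatible with this information would form a convex set, whatever the adaptation rule. Under a uniform prior, the Brunn--Minkowski inequality then shows that the next package is unlikely to land much closer to the goal than the range of $g(0)$ over that set. The range is bounded below through the $r$ center means nearest the goal. Each stage supplies at most $J$ of them, which leads to (\ref{lambda}). Appendices~\ref{up1} and~\ref{low1} give the proof.

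\begin{thm}[Relative effects]\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, for each $K\ge1$ there are constants $c$ and $C$, depending also on $K$, such that for $(r+7)(p-1)\le J\le n$,
\[
c\ \le\ \frac{R^{rel}(n,J,K)}{\,n^{-1/2}+(\nu\rho^K)^{1/2}+\rho^K\,}\ \le\ C ,
\]
with $\nu$ and $\rho$ as in (\ref{nurho}). The lower bound holds for all $1\le J\le n$.
\end{thm}

For fixed $J\ge(r+7)(p-1)$, the rate is $n^{-\min\{1,\,K(1-1/s)\}/2}$. Thus $\lceil s/(s-1)\rceil$ stages are necessary and sufficient for the root-$n$ rate with a bounded number of centers. A single stage attains that rate if and only if $J$ has order at least $n^{1/(2s+1)}$.

For the lower bound, we offset a change in $b$ by a change in the link, built from coarse scales to fine ones in the order in which the centers enroll. This is difficult only where two centers have different packages and nearly equal indices. The expected number of such pairs in one stage is controlled by the height of the posterior density of $b$ after the previous stage. We bound that height by an $L^1$ version of the integration by parts behind the van Trees inequality \citep{gill}, and obtain a recursion over stages. Appendices~\ref{up2} and~\ref{low2} give the proof.

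\section{Center characteristics}\label{covariates}

\citet{bing} allow the index to include characteristics of the center, which the investigators observe but do not choose. Suppose that center $j$ has a fixed, known $z_j\in[-1,1]$, and that its mean $\mu_j$ satisfies
\begin{equation}\label{modelz}
g(\mu_j)=x_{j1}+b_2x_{j2}+\dots+b_px_{jp}+\gamma z_j ,
\end{equation}
with $\gamma\in[0,1]$ unknown. The spacing between calibration centers is then unknown too. The next result shows that no other design repairs this.

\begin{thm}[Distinct centers]\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold with (\ref{modelz}) in place of (\ref{model}), and require the coverage in the definition of $R^{rel}$ for all $\gamma$. Suppose that the $JK$ values $z_j$ are pairwise at least $\Delta\in(0,1]$ apart. Then, for all $n$,
\[
R^{rel}(n,J,K)\ge(\Delta/2)^{C(s+2)^K},
\]
where $C$ depends only on $s$. For fixed $J$, $K$ and $z_j$, no sequence of trials and estimators is consistent for $\bb$ at every $(\bb,\gamma,g)$.
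\end{thm}

The proof, in Appendix~\ref{low3}, uses the same convexity argument as Theorem~\ref{t1}.

\section{Illustrative example: twice differentiable links}\label{example}

The smoothness assumed by \citet{bing} corresponds to $s=2$. In this case, all links in our lower-bound constructions are twice continuously differentiable. Table~\ref{tab} evaluates Theorem~\ref{t2}.

\begin{table}[ht]
\centering
\caption{Minimax rate for the relative effects when $s=2$ and $J\ge9(p-1)$}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Stages & Centers per stage & Rate\\
\hline
$K=1$ & $J\le n^{1/9}$ & $J^{-7/4}n^{-1/4}$\\
$K=1$ & $n^{1/9}\le J\le n^{1/5}$ & $J^{-5/8}n^{-3/8}$\\
$K=1$ & $J\ge n^{1/5}$ & $n^{-1/2}$\\
$K\ge2$ & any & $n^{-1/2}$\\
\hline
\end{tabular}
\end{table}

The rows with $K=1$ are lower bounds for every factorial experiment with $J$ cells, including one used as the optimization phase of MOST \citep{collins}. With a fixed number of cells, such an experiment cannot improve on $n^{-1/4}$, even if its doses are randomized and depend on $n$. One revision of the packages gives $n^{-1/2}$. Moreover, $s=2$ is the least smoothness at which one revision is enough.

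For the optimal package, (\ref{lambda}) gives $\lambda=(1+\sqrt5)/2$ when the intervention centers of each stage share one package. It gives $\lambda=2$ for every fixed $J\ge2$. A second package per stage thus reduces the leading term in the required number of stages by about $31\%$. Any further fixed number of packages saves only $O(1)$ stages.

\section{Discussion}\label{discussion}

With fixed numbers of stages and centers, the root-$n$ rate of \citet{bing} extends to an unknown twice differentiable link for the relative effects in interchangeable centers. For the optimal package, and for the relative effects in distinct centers, even consistency is lost. \citet{spiegelman} report that two or three stages are the practical limit in LAGO trials so far. In a trial of that length with few packages, the choice of link can therefore affect the recommendation by an amount that enrolling more patients does not remove.

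Our designs establish attainable rates, and we have not studied them at realistic sample sizes. They need fine control of the doses and knowledge of $s$, $L$ and a variance bound. We have not derived limiting distributions for the estimators. The constants in the two exponents of Theorem~\ref{t1} are not matched, which is why the number of stages is determined only up to an additive constant. Theorem~\ref{t3} has no matching upper bound here. The exact rate with center characteristics, and adaptation to unknown $s$, remain open.

\appendix

\section{Overview of the Appendix and preliminary facts}\label{prelim}

Appendix~\ref{upper} proves the upper bounds. Appendix~\ref{convex} proves the lower bounds in Theorems~\ref{t1} and~\ref{t3}, and Appendix~\ref{low2} proves the one in Theorem~\ref{t2}. We first record three facts.

\emph{Inverse links.} By the inverse function theorem, $g^{-1}$ has slope in $[1/L,L]$ and satisfies the other bounds of Assumption~\ref{a2} with a constant $C$ in place of $L$.

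\emph{Interpolation.} Let $F^{(r-1)}$ be $\alpha$-H\"older with constant $L$. If a polynomial $Q$ of degree less than $r$ agrees with $F$ at $0<y_1<\dots<y_r$, then
\begin{equation}\label{interp}
|Q(0)-F(0)|=\big|F[0,y_1,\dots,y_r]\big|\prod_iy_i\le L\prod_iy_i^{\alpha_i}.
\end{equation}
Indeed, the divided difference is $y_r^{-1}$ times a difference of two values of $F^{(r-1)}/(r-1)!$ on $[0,y_r]$, so it is at most $Ly_r^{\alpha-1}$ in absolute value.

\emph{The $n^{-1/2}$ lower bounds.} If $\bb=0$, then $\bx^{opt}=(g(0),0,\dots,0)$, and Assumptions~\ref{a2} and~\ref{a4} give
\begin{equation}\label{losslow}
\mathrm{Loss}(\bx)\ge c\,|x_1-g(0)| .
\end{equation}
Suppose that two parameter values have means within $\delta=c/\sqrt n$ at every package. Given the past, each outcome has Hellinger affinity at least $1-I_f\delta^2/8$ under the two values. Integrating out the outcomes from last to first, the whole trial has affinity at least $1-nI_f\delta^2/8$. For small $c$, the total variation distance is therefore at most $1/2$. Compare $(\bb,g)=(0,\,u\mapsto1/2+u)$ with the parameter obtained by adding $\delta$ to $g$, or to $b_2$. This gives $R^{opt}\ge cn^{-1/2}$ and $R^{rel}\ge cn^{-1/2}$.

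\section{Proofs of the upper bounds}\label{upper}

\subsection{Upper bound in Theorem \ref{t2}}\label{up2}

\begin{lem}\label{onestage}
Let $p=2$, $J\ge r+7$, $\bar b\in[0,1]$ and $|\bar b-b|\le\delta\le1$. One stage with at most $J$ centers and $n$ patients yields $\hat b\in[0,1]$ with
\[
E|\hat b-b|\le C\,\Gamma(\delta),\qquad\Gamma(\delta)=n^{-1/2}+(\nu\rho\delta)^{1/2}+\rho\delta .
\]
\end{lem}

\begin{proof}
The claim is trivial for bounded $n$. When $J$ has order $n^{1/(2s+1)}$, we have $\Gamma(\delta)\le Cn^{-1/2}$. Discarding centers if necessary, we may therefore assume $J\le n^{1/(2s+1)}$, so that $Ja\le1/4$. Use the design of Section~\ref{vernier} with $\lfloor n/J\rfloor$ patients per center. The definitions give
\[
1\le m\le N,\qquad \Lambda\ge a,\qquad |D|\le h\delta\le N\Lambda\le\max\{Na,2h\delta\}\le1/4 .
\]
There are at most $m(2\Lambda/a+r+2)+3N\le(r+7)N\le J$ centers. The calibration nodes lie in $[-a,Ja]$, and the probes have first component in $[1/8,1]$. Hence the design is feasible.

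Fix $d\in[-N\Lambda,N\Lambda]$ and put $W_l=V_{i(d)+l}+d$. The $W_l$ are independent and uniform on consecutive intervals of length $\Lambda$, and $W_l\in[l\Lambda,(l+2)\Lambda]$. Write
\[
\Psi(d)=\frac1m\sum_l\{G(W_l)-G(W_l+D-d)\}+\frac1m\sum_lZ_l,\qquad
Z_l=\hat G_l(W_l)-G(W_l)-\bar\epsilon_{i(d)+l},
\]
where $\bar\epsilon_i$ is the mean error at probe $i$. The first average has the sign of $d-D$ and absolute value at least $|d-D|/L$. The $Z_l$ are independent. The interpolation weights are bounded, and the interpolation error is $O(a^s)=O(\nu)$ by Taylor's theorem. Hence $EZ_l^2\le C\nu^2$.

Next we bound the sum of the means. Let $P_0,\dots,P_r$ be the Lagrange polynomials for the nodes $0,\dots,r$. Because $U_l$ is uniform,
\[
E\hat G_l(u)=(\mathcal KG)(u),\qquad
(\mathcal KG)(u):=\int_0^1\sum_{i=0}^rP_i(y)\,G\big(u+(i-y)a\big)\,dy .
\]
The operator $\mathcal K$ commutes with differentiation and preserves polynomials of degree at most $r$. If $F'=G$, then $F^{(r)}$ is $\alpha$-H\"older, so $|\mathcal KF-F|\le Ca^{s+1}$. With $u_0=i(d)\Lambda+d$, this gives
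\[
\Big|\sum_lEZ_l\Big|=\frac1\Lambda\Big|\int_{u_0}^{u_0+m\Lambda}(\mathcal KF-F)'(u)\,du\Big|\le\frac{Ca^{s+1}}{\Lambda}\le C\nu .
\]
Therefore $E(m^{-1}\sum_lZ_l)^2\le C\nu^2/m$.

The error $|\hat D-D|$ is at most the measure of the set of $d$ at which the indicators of $\Psi(d)<0$ and of $d<D$ differ. By Markov's inequality and Fubini's theorem,
\[
E|\hat D-D|\le\int_{\mathbb R}\min\Big\{1,\frac{C\nu^2}{my^2}\Big\}\,dy\le\frac{C\nu}{\sqrt m}.
\]
Thus $E|\hat b-b|\le C\nu/(h\sqrt m)$. Note that $N^2a\ge c\nu/\rho$. If $h<1/8$, then $m=1$ and $\nu/h\le C\rho\delta$. If $h=1/8$, then $1/m\le1/N+C\rho\delta/\nu$, and so $\nu^2/m\le C(n^{-1}+\nu\rho\delta)$.
\end{proof}

Divide the patients equally among the $K$ stages. In each stage, divide the centers and patients equally among the $p-1$ ratios, and give dose zero to the components not involved. This changes $\Gamma$ by a constant factor only. Fix $\eta>0$, and put $\delta_0=1$ and $\delta_k=\min\{1,C'\Gamma(\delta_{k-1})\}$. For $C'$ large, depending on $K$ and $\eta$, Lemma~\ref{onestage} and Markov's inequality show that with probability at least $1-\eta$, every estimate after every stage $k$ has error at most $\delta_k$.

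Let $\Gamma_k=n^{-1/2}+(\nu\rho^k)^{1/2}+\rho^k$. Since $\rho\le J^{-2}\le1$, we have $\rho\Gamma_{k-1}\le\Gamma_k$ and $\nu\rho^{1/2}\le n^{-1/2}$. Since $\Gamma_{k-1}\le2(\nu+\rho^{k-1})$,
\[
(\nu\rho\Gamma_{k-1})^{1/2}\le2\{\nu\rho^{1/2}+(\nu\rho^k)^{1/2}\}\le2\Gamma_k .
\]
Starting from $\delta_0\le\Gamma_0$, induction gives $\delta_K\le C\Gamma_K$. Taking $\eta=0.05$ proves the upper bound. \qed

\subsection{Upper bound in Theorem \ref{t1}}\label{up1}

Here constants may depend on $J$. We show that for all small $\delta$, a loss of at most $C\delta$ is attained with probability $0.95$, using at most $C\delta^{-2}$ patients and $\log_\lambda\log(1/\delta)+C$ stages. The upper bound follows by taking $\delta=\max\{Cn^{-1/2},e^{-c\lambda^K}\}$. If this $\delta$ is not small, the bound is trivial because the loss is bounded.

Take $c_0\le1$ small, as specified below, and $A_0\ge1$ large. For small $\delta$, there are $K'\ge r$ and $A\in[A_0,\lambda A_0)$ with $\delta_{K'+1}=\delta$, and then $K'\le\log_\lambda\log(1/\delta)$. We choose $A_0$ so that $\delta_k\ge H^J\delta_{k+1}$ for $k\ge1$ and $(H^J+1)\delta_1\le1/(4p)$.

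A stage with a bounded number of centers can be spread over a bounded number of stages with one center each. Apply Appendix~\ref{up2} with $(r+7)(p-1)$ centers, $\lceil s/(s-1)\rceil$ stages and $\eta=0.01$. It gives $\max_l|\hat b_l-b_l|\le\delta$ with probability $0.99$, using $C\delta^{-2}$ patients and $C$ stages.

The accuracy $\delta_r$ is bounded below by a constant. To obtain the preliminary estimate, try a sufficiently fine fixed grid of doses and select the one whose sample mean is closest to zero. This succeeds with probability $0.99$ using $C$ patients and $C$ stages.

Put $e_k=\delta_{\min\{k+r,K'+1\}}/(r2^{r+1}L)$. Give each center in search stage $k$ a total of $\lceil C2^{K'-k}e_k^{-2}\rceil$ patients. Since $\delta_k\ge2\delta_{k+1}$, the search uses at most $C\delta^{-2}$ patients. By Chebyshev's inequality, with probability $0.99$, every sample mean in every search stage $k$ is within $e_k$ of its expectation. We work on the intersection of these three events.

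We prove by induction that $|\hat u_k-u^*|\le\delta_k$, which holds for $k\le r$. Whenever it holds for $k$, the doses of stage $k$ are not clipped. The slope of $g_\circ$ lies in $[1/(pL),pL]$, so the sample mean of center $j$ in that stage lies in
\[
\big[H^j\delta_k/(2pL),\ 2pLH^j\delta_k\big].
\]
Hence the sample means $y_1<\dots<y_r$ used after stage $k\ge r$ are positive and satisfy $y_{i+1}\ge2y_i$ and $y_i\le C\delta_{k+1-\lceil i/J\rceil}$. Their Lagrange weights at zero are at most $2^r$ in absolute value. Each of the corresponding doses differs from $g_\circ(y_i)$ by at most $\delta_{k+1}/(r2^{r+1})$. By (\ref{interp}) and (\ref{lambda}),
\[
|\hat u_{k+1}-u^*|\le C\prod_i\delta_{k+1-\lceil i/J\rceil}^{\alpha_i}+\tfrac12\delta_{k+1}
=\big(Cc_0^{s-1}+\tfrac12\big)\delta_{k+1}.
\]
The constant $C$ does not depend on $c_0$, so a small $c_0$ completes the induction.

It follows that $\hat u_{K'+1}(1+\sum_l\hat b_l)$ is within $2p\delta$ of $g(0)$. Every estimated index is within $p\delta$ of the true index. Thus $\bx^{opt}$ satisfies (\ref{plugin}), and $\Cost(\hat\bx)\le\Cost(\bx^{opt})$. The true index of $\hat\bx$ is at least $g(0)-6p\delta$, so $\mathrm{Loss}(\hat\bx)\le6pL\delta$. \qed

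\section{Proofs of the lower bounds in Theorems \ref{t1} and \ref{t3}}\label{convex}

\subsection{A convexity lemma}

Consider a submodel in which the link $g_\zeta$ and the index coefficients are affine in a parameter $\zeta$ with finitely many coordinates. Let the coordinates be independent and uniform on $[-1,1]$. Write $t_j$ for the index of center $j$, and $\mu_j=g_\zeta^{-1}(t_j)$.

In the \emph{rounded trial}, outcomes are generated after rounding each $\mu_j$ down to a multiple of $\xi>0$. This changes the joint law of $\zeta$ and the data by at most $n\xi\int|f'|$ in total variation. Since $\int|f'|\le I_f^{1/2}$, we may choose $\xi$ to make this at most $0.1$. In the rest of this appendix we analyze the rounded trial, conditionally on the seed and on all errors.

Fix $k\ge0$ and a set $\mathcal I$ of $m\ge2$ coordinates. The \emph{cell} of $\zeta$ consists of the parameters that agree with $\zeta$ outside $\mathcal I$ and produce the same rounded means in stages $1,\dots,k$. The packages of stages $1,\dots,k+1$ are constant on a cell. When $k=K$, so is the final output.

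\begin{lem}\label{cell}
Let $\Phi(\zeta)$ be measurable and affine on each cell, and let $W(\zeta)$ be the length of its range on the cell of $\zeta$. Then $P(|\Phi|\le\delta,\ W\ge w)\le2m\delta/w$ for all $\delta,w>0$.
\end{lem}

\begin{proof}
Condition on the coordinates outside $\mathcal I$. The means are bounded, so there are finitely many cells. A list of rounded means $\tilde\mu_j$ determines the packages, and its cell is defined by
\[
g_\zeta(\tilde\mu_j)\le t_j<g_\zeta(\tilde\mu_j+\xi)\quad\text{for all centers $j$ in stages }1,\dots,k .
\]
These inequalities are affine in $\zeta$. Hence the cell is convex, and the conditional law on a cell of positive volume is uniform.

Brunn's theorem states that the density of a nonconstant affine function of a uniform point in an $m$-dimensional convex body, raised to the power $1/(m-1)$, is concave on its support \citep{gardner}. This concave function lies above the triangular function with the same support and peak. Raising both to the power $m-1$ and integrating shows that the density is at most $m/W$.
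\end{proof}

Put $\eta_k=2^{-k}/20$. Call $\zeta$ \emph{interior at step $k$} if its $m$ coordinates in $\mathcal I$ are at least $\eta_k/m$ away from $\pm1$. This fails with probability at most $\eta_k$. Fix a smooth function $\phi$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Throughout, $\kappa>0$ is a small constant depending only on $s$.

\subsection{Lower bound in Theorem \ref{t1}}\label{low1}

Set $\delta_k=1$ for $k\le0$. For $k\ge0$, define
\begin{equation}\label{rec1}
M_k=\lceil\log_2(1/\delta_k)\rceil,\quad m_k=r(M_k+1),\quad
\Pi_k=\prod_{i=1}^r\delta_{k+1-\lceil i/J\rceil}^{\alpha_i},\quad
\delta_{k+1}=c_1\frac{\eta_k^2}{m_k^2}\,\Pi_k ,
\end{equation}
where $c_1\le1$ is a small constant depending on $s$ and $J$. The sequence $\delta_k$ is nonincreasing. Take $\bb=0$ and
\[
g_\zeta(u)=\frac12+u+\kappa\sum_{\ell=0}^{M_K}2^{-\ell s}\,\phi(2^\ell u)\sum_{i=0}^{r-1}\zeta_{\ell i}\,(2^\ell u)^i .
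\]
The perturbation and its first $r-1$ derivatives are bounded by $C\kappa$. The $r$th derivative of the term at level $\ell$ vanishes unless $2^{-\ell-1}\le|u|\le2^{-\ell}$. Hence $|g_\zeta^{(r)}(u)|\le C\kappa|u|^{\alpha-1}$, and integration shows that $g_\zeta^{(r-1)}$ is $\alpha$-H\"older with constant $C\kappa$. For small $\kappa$, Assumptions~\ref{a2} and~\ref{a4} hold with $L=2$.

Regard the final recommendation as the package of a stage $K+1$. Let $\mathcal H_k$ be the event that, for each $k'\le k$, every center in stage $k'$ has $|\mu_j|\ge\delta_{k'}$. We claim that
\begin{equation}\label{step}
P(\mathcal H_k\setminus\mathcal H_{k+1})\le2\eta_k,\qquad 0\le k\le K .
\end{equation}

Let $\mathcal I$ consist of the $m_k$ coefficients at levels $\ell\le M_k$. Suppose that $\zeta\in\mathcal H_k$ is interior at step $k$. Let $d_1\le\dots\le d_r$ be the $r$ smallest values of $\min\{1,|\mu_j|\}$ in stages $1,\dots,k$, padded with ones if there are too few. Fewer than $i$ of these centers belong to stages after $k+1-\lceil i/J\rceil$. Therefore
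\[
d_i\ge\delta_{k+1-\lceil i/J\rceil}\ge\delta_k .
\]
Choose $\ell\le M_k$ with $2^{-\ell}\le d_r<2^{1-\ell}$. The set $S$ of these centers with $|\mu_j|<2^{-\ell}$ has fewer than $r$ members. The polynomial $Q(y)=\prod_{j\in S}(y-2^\ell\mu_j)$ thus has degree less than $r$, and its coefficients are bounded by $2^r$.

Add $2^{-r}\eta_k/m_k$ times these coefficients to $(\zeta_{\ell0},\dots,\zeta_{\ell,r-1})$. The new parameter remains in the cube. The link changes by a multiple of $\phi(2^\ell u)Q(2^\ell u)$, which vanishes at every $\mu_j$ from stages $1,\dots,k$. By induction over those stages, their packages and means are unchanged, so the new parameter lies in the same cell. The change in $g_\zeta(0)$ has absolute value
\[
\kappa2^{-r}\frac{\eta_k}{m_k}\,2^{-\ell(s-|S|)}\prod_{i\le|S|}d_i
\ \ge\ c\,\frac{\eta_k}{m_k}\prod_{i=1}^rd_i^{\alpha_i}
\ \ge\ c\,\frac{\eta_k}{m_k}\,\Pi_k .
\]
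The first inequality uses $d_i<2^{1-\ell}$ and $\sum_{i>|S|}\alpha_i=s-|S|$.

For each center $j$ in stage $k+1$, apply Lemma~\ref{cell} to $\Phi=x_{j1}-g_\zeta(0)$. If $|\mu_j|<\delta_{k+1}$, then $|\Phi|\le2\delta_{k+1}$. Consequently,
\[
P(\mathcal H_k\setminus\mathcal H_{k+1})\le\eta_k+\frac{CJm_k^2\,\delta_{k+1}}{\eta_k\Pi_k},
\]
which proves (\ref{step}) for small $c_1$. Summing gives $P(\mathcal H_{K+1})\ge0.8$. By (\ref{losslow}), the original trial has $\mathrm{Loss}(\hat\bx)\ge c\,\delta_{K+1}$ with probability at least $0.7$, averaged over the prior.

It remains to solve (\ref{rec1}). The numbers $l_k=\log(1/\delta_k)$ satisfy
\[
l_{k+1}=\sum_i\alpha_i\,l_{k+1-\lceil i/J\rceil}+e_k,\qquad0\le e_k\le C\{1+k+\log(1+l_k)\}.
\]
A first induction gives $l_k\le C^k$, and hence $e_k\le C(k+1)$. A second induction, using (\ref{lambda}), gives
\[
l_k\le\lambda^k\sum_{0\le i<k}e_i\lambda^{-i-1}\le C\lambda^k .
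\]
Together with Appendix~\ref{prelim}, this proves the lower bound. The number of stages follows by comparing the two bounds with $n^{-1/2}$. The prior does not depend on $n$, so consistency at every parameter would contradict the probability $0.7$ by dominated convergence. \qed

\subsection{Proof of Theorem \ref{t3}}\label{low3}

Set $\delta_0=1$ and $\delta_{k+1}=c_18^{-k}\Delta^3\delta_k^{s+2}$, with $c_1$ small. Let $b_2$ and $\gamma$ be uniform on $[0,1]$, each an affine function of one coordinate of $\zeta$. Set the other $b_l$ to zero, and take
\[
g_\zeta(u)=\frac12+u+\kappa\sum_{k=1}^K2^{-k}\delta_k^{s}\sum_{|i|\le13/\delta_k}\zeta_{ki}\,\phi(4u/\delta_k-i).
\]
The bumps in a layer have bounded overlap. Layer $k$ therefore contributes at most $C\kappa2^{-k}$ to the perturbation, to each of its first $r-1$ derivatives, and to the H\"older constant. For small $\kappa$, the assumptions hold with $L=2$, and all means lie in $[-3,3]$.

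Let $\mathcal H_k$ be the event that the means in stages $1,\dots,k$ are pairwise at least $\delta_k$ apart. At step $k$, let $\mathcal I$ contain the coordinates for $b_2$ and $\gamma$ and, if $k\ge1$, those of layer $k$. Their number is $m_k\le C/\delta_k$.

On $\mathcal H_k$, each $\mu_j$ has a bump in layer $k$ that equals one at $\mu_j$ and vanishes at the other means. Increase $\gamma$ by $y$, and add $yz_j2^k/(\kappa\delta_k^s)$ to the coefficient of that bump, for each $j$. All packages and means through stage $k$ are preserved. The same construction, with $x_{j2}$ in place of $z_j$, increases $b_2$ by $y$. If $\zeta$ is interior at step $k$, either move stays in the cell for $y=y_k:=c4^{-k}\delta_k^{s+1}$.

Let $k<K$. For two centers in stages $1,\dots,k+1$, the difference $t_j-t_{j'}$ is affine on the cell, and the first move shows that its range has length at least $\Delta y_k$. There are at most $(3/\Delta)^2$ pairs, and $|t_j-t_{j'}|\le2|\mu_j-\mu_{j'}|$. Lemma~\ref{cell} gives
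\[
P(\mathcal H_k\setminus\mathcal H_{k+1})\le\eta_k+\frac{Cm_k\delta_{k+1}}{\Delta^3y_k}\le2\eta_k
\]
for small $c_1$. At $k=K$, the second move and $\Phi=\hat b_2-b_2$ give, in the same way, $P(\mathcal H_K,\ |\hat b_2-b_2|\le\delta_{K+1})\le2\eta_K$.

Thus the error in the original trial exceeds $\delta_{K+1}$ with probability at least $0.7$. The recursion gives $\log(1/\delta_{K+1})\le C(s+2)^K\log(2/\Delta)$. The prior again does not depend on $n$, which proves the statement about consistency. \qed

\section{Proof of the lower bound in Theorem \ref{t2}}\label{low2}

Here constants may depend on $K$. We condition on the seed, set $b_l=0$ for $l\ge3$, and write $b=b_2$. Number the centers consecutively, stage by stage. Center $j$ has $n_j$ patients, second dose $w_j=x_{j2}$, index $t_j=x_{j1}+bw_j$ and mean $\mu_j$.

\subsection{The prior}

Let $B$ be the cardinal B-spline of degree $r+1$, and put $B_{\ell i}(u)=B(2^\ell u-i)$. We use its standard properties \citep{chui}. It is nonnegative, compactly supported and $r$ times continuously differentiable, and
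\[
\sum_iB_{\ell i}=1,\qquad
B_{\ell-1,i'}=\sum_i\omega_{i-2i'}B_{\ell i},\qquad
\omega_i\ge0,\qquad\sum_{i'}\omega_{i-2i'}=1 .
\]
Call $(\ell-1,i')$ a \emph{parent} of $(\ell,i)$ if $\omega_{i-2i'}>0$. The support of a parent contains that of its child.

Let $\sigma=(1+s)/2$, and choose $M$ with $a/2<2^{-M}\le a$. Define
\[
g_\zeta(u)=\frac12+u+\sum_{\ell=0}^MA_\ell\sum_i\zeta_{\ell i}B_{\ell i}(u),\qquad
A_\ell=\kappa\,2^{-Ms}\,2^{(M-\ell)\sigma},
\]
where $i$ ranges over the splines whose supports meet $[-3,4]$, and $|\zeta_{\ell i}|\le1$. Since $\sigma<s$, we have $\sum_\ell A_\ell2^{\ell s}\le C\kappa$. For small $\kappa$, the link and all its partial sums therefore satisfy Assumptions~\ref{a2} and~\ref{a4} with $L=2$, and all means lie in $[-1,2]$. Also, $A_\ell$ is within constant factors of $\nu(2^{-\ell}/a)^\sigma$.

Let the $\zeta_{\ell i}$ be independent with density $p_0(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Independently, let $b$ have density $p_1(b)=2\sin^2(\pi b)$ on $[0,1]$. Let $q_k(b,y)$ be the joint density of $b$ and the outcomes $y$ of stages $1,\dots,k$, and put
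\[
T_k=\iint|\partial_bq_k(b,y)|\,db\,dy,\qquad T_0=\int|p_1'|=4 .
\]
Since $q_k(0,y)=0$,
\begin{equation}\label{height}
\int\sup_bq_k(b,y)\,dy\le T_k .
\end{equation}
Every estimator therefore satisfies $P(|\hat b-b|\le\delta)\le2\delta T_K$. In view of Appendix~\ref{prelim}, it suffices to prove
\begin{equation}\label{goal}
T_K\le C\min\{\rho^{-K},(\nu\rho^K)^{-1/2}\}.
\end{equation}

\subsection{Offsetting a change in $b$}

Fix $1\le k\le K$ and consider the centers $j\le kJ$. Let $\mu_j^\ell$ be the mean that center $j$ would have, with the same package, if the link contained only the levels below $\ell$. Then $\mu_j^{M+1}=\mu_j$ and, for small $\kappa$,
\begin{equation}\label{close}
|\mu_j^\ell-\mu_j|\le2\sum_{\ell'\ge\ell}A_{\ell'}\le2^{-\ell}/4 .
\end{equation}
Say that center $j$ \emph{touches} $(\ell,i)$ if the support of $B_{\ell i}$ is within distance $2^{-\ell}$ of $\mu_j^\ell$. By (\ref{close}), the following hold.
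\begin{enumerate}
\item[(i)] A center touches at most $C$ coefficients per level. They include every spline whose support contains $\mu_j^{\ell'}$ for some $\ell'>\ell$, where $\ell$ is the level of the spline. Hence, by induction on the level, $\mu_j^\ell$ is determined by $t_j$ and the coefficients that $j$ touches below level $\ell$.
\item[(ii)] If $j$ touches a coefficient, it touches its parents, since $|\mu_j^\ell-\mu_j^{\ell-1}|\le2^{-\ell}$.
\item[(iii)] If $j$ and $j'$ touch a common coefficient at level $\ell$ or $\ell-1$, then $|t_j-t_{j'}|\le C_12^{-\ell}$ for a constant $C_1$.
\end{enumerate}

For each touched coefficient, put $c_{\ell i}=w_j$, where $j$ is the first center that touches it, and set
\[
v_{\ell i}=A_\ell^{-1}\Big(c_{\ell i}-\sum_{i'}\omega_{i-2i'}\,c_{\ell-1,i'}\Big).
\]
The sum is omitted when $\ell=0$, and is otherwise well defined by (ii). Set $v_{\ell i}=0$ for untouched coefficients. Define
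\[
\Delta_{j\ell}=\max\{|w_j-w_{j'}|:\ j'\le kJ,\ |t_j-t_{j'}|\le C_12^{-\ell}\}.
\]
Then $|v_{0i}|\le1/A_0$. If $\ell\ge1$ and $j$ is the first center to touch $(\ell,i)$, then (iii) gives $|v_{\ell i}|\le\Delta_{j\ell}/A_\ell$.

Consider the derivative $\mathcal D=\partial_b+\sum_{\ell,i}v_{\ell i}\,\partial_{\zeta_{\ell i}}$, with the packages held fixed. By (i) and the refinement identity, the sum over levels telescopes at each center mean:
\[
\sum_{\ell,i}A_\ell v_{\ell i}B_{\ell i}(\mu_j)=\sum_ic_{Mi}B_{Mi}(\mu_j).
\]
Differentiating $g_\zeta(\mu_j)=t_j$ and using (iii), we obtain
\begin{equation}\label{resid}
\mathcal D\mu_j=\frac{w_j-\sum_ic_{Mi}B_{Mi}(\mu_j)}{g_\zeta'(\mu_j)},\qquad
|\mathcal D\mu_j|\le2\Delta_{jM}.
\end{equation}

\subsection{Integration by parts}

The joint density of $b$, $\zeta$ and the outcomes through stage $k$ is
\[
q(b,\zeta,y)=p_1(b)\prod_{\ell,i}p_0(\zeta_{\ell i})\prod_{j\le kJ}\ \prod_{i\le n_j}f(y_{ij}-\mu_j).
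\]
Fixing $y$ fixes the packages and the center sizes. Then $q$ is continuously differentiable in $(b,\zeta)$ and vanishes when any $\zeta_{\ell i}=\pm1$. For fixed $(b,y)$, the bounded function $v_{\ell i}$ depends only on coefficients at levels below $\ell$. Integrating first in $\zeta_{\ell i}$ gives $\int v_{\ell i}\,\partial_{\zeta_{\ell i}}q\,d\zeta=0$. It follows that $\partial_bq_k=\int\mathcal Dq\,d\zeta$.

The gradient of $q$ vanishes at its interior zeros. Hence $T_k\le E|\mathcal D\log q|\le4+E|S|$, where
\[
S=\sum_{\ell,i}v_{\ell i}\frac{p_0'}{p_0}(\zeta_{\ell i})-\sum_{j\le kJ}\mathcal D\mu_j\sum_{i\le n_j}\frac{f'}{f}(\epsilon_{ij}).
\]

The variable $S$ is the final value of a martingale. To see this, first reveal $b$, and then treat the centers in order. For center $j$, reveal its newly touched coefficients level by level, and then its errors.

The package and size of center $j$ are known when its turn begins, because all earlier outcomes are. By (i) and (ii), the coefficients to be revealed at the next level, and their multipliers $v_{\ell i}$, are known before those coefficients are seen. By (i) and (\ref{resid}), $\mu_j$ and $\mathcal D\mu_j$ are known before the errors of center $j$ are seen. Unrevealed variables remain independent with their original laws. Finally, the scores $p_0'/p_0$ and $f'/f$ have mean zero and finite variance.

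A square-integrable martingale started at zero, with final value $S$ and predictable quadratic variation $\langle S\rangle$, satisfies $E|S|\le3E\langle S\rangle^{1/2}$. This is a standard consequence of the domination inequality of \citet{lenglart}. Level zero has a bounded number of coefficients, so
\begin{equation}\label{qv}
T_k\le4+\frac{C}{A_0}+C\,E\sqrt{\mathcal V},\qquad
\mathcal V=\sum_{j\le kJ}\Big(\sum_{\ell=1}^M\frac{\Delta_{j\ell}^2}{A_\ell^2}+n_j\Delta_{jM}^2\Big).
\end{equation}

\subsection{Counting nearly equal indices}

For $j,j'\le kJ$, put
\[
F_{jj'}=|w_j-w_{j'}|\,\min\big\{1,\ (a/|t_j-t_{j'}|)^\sigma\big\}\in[0,1].
\]
Bound each maximum $\Delta_{j\ell}^2$ by the corresponding sum over $j'$, and sum the geometric series in $\ell$. This gives
\[
\mathcal V\le\frac{C}{\nu^2}\sum_{j,j'}(1+\nu^2n_j)F_{jj'}^2\le\frac{C}{\nu^2}\min\{X,X^2\},\qquad
X=\sum_{j,j'}(1+\nu^2n_j)F_{jj'} .
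\]

For fixed packages, $t_j-t_{j'}$ is affine in $b$ with slope $w_j-w_{j'}$. Since $\sigma>1$, a change of variables gives $\int F_{jj'}\,db\le Ca$, whatever the packages are. Also, $\nu^2\sum_jn_j\le J$, so $\sum_{j,j'}(1+\nu^2n_j)\le CJ^2$. Therefore
\[
\int X\,db\le CJ^2a\le C\nu/\rho .
\]
The packages and center sizes through stage $k$ are functions of the outcomes through stage $k-1$. Applying (\ref{height}) at $k-1$ now gives $EX\le C(\nu/\rho)T_{k-1}$.

Finally, $4+A_0^{-1}\le Ca/\nu\le C\min\{\rho^{-1},(\nu\rho)^{-1/2}\}$. By (\ref{qv}) and Jensen's inequality,
\[
T_k\le C\min\Big\{\frac{1+T_{k-1}}{\rho},\ \Big(\frac{1+T_{k-1}}{\nu\rho}\Big)^{1/2}\Big\}.
\]
Since $\rho\le1$, the first bound gives $1+T_{K-1}\le C\rho^{-(K-1)}$ by induction. Using both bounds at $k=K$ proves (\ref{goal}), and with it Theorem~\ref{t2}. \qed

\end{document}
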